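# Computational Complexity of Mean Shift Fixed Points and Kernel Density Modes: A Classification by Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean shift algorithm reaches a stopping tolerance $\varepsilon$ on a kernel density estimator in a number of steps polynomial in $1/\varepsilon$. We ask whether any algorithm can do so in time polynomial in the sample size, the dimension and $\log(1/\varepsilon)$. The answer depends on the kernel. For the biweight, the triweight and all higher truncated-power kernels, finding any mean shift fixed point is CLS-hard, and finding any local mode is PLS-complete. For the Epanechnikov kernel, an exact local mode can be found in polynomial time. For Cauchy and Student kernels, even the highest mode can be approximated within this time bound in every dimension. The same algorithm is quasi-polynomial for the Gaussian kernel.

*Keywords:* Mean shift, Mode estimation, Kernel density estimator, Local search, Computational complexity.

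## 1 Introduction

Many machine learning methods summarize a point cloud by the places where its density peaks. These peaks serve as cluster centers, robust location estimates and tracking targets. They are usually defined through a kernel density estimator (KDE) and computed by the mean shift algorithm (Fukunaga and Hostetler, 1975; Cheng, 1995). The ascent inequality of Comaniciu and Meer (2002) shows that mean shift, started at an observation, takes a step shorter than $\varepsilon$ within $\mathrm{poly}(n)/\varepsilon^2$ iterations.

However, this bound is exponential in the number of digits requested. It does not say whether a better algorithm exists. For general smooth objectives, computing a stationary point is known to be hard, but a KDE is a very special objective. It is a sum of translates of one bump, all with the same weight and bandwidth. In high dimension it also tends to have obvious modes at the observations themselves. To our knowledge, neither a hardness result nor a polynomial-time algorithm was known for finding an arbitrary local mode of a KDE in unbounded dimension.

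In this paper, we answer this question for the truncated-power and Student families of kernels, and we give a quasi-polynomial upper bound for the Gaussian kernel.

| Kernel profile $k(t)$ | Any fixed point | Any local mode | Highest mode |
|---|---|---|---|
| Epanechnikov, $(1-t)_+$ | polynomial | polynomial | NP-hard |
| $(1-t)_+^p$, integer $p\ge2$ | CLS-hard | PLS-complete | NP-hard |
| Student, $(1+t)^{-\nu}$ | polynomial | polynomial | polynomial |
| Gaussian, $e^{-t}$ | quasi-polynomial | quasi-polynomial | quasi-polynomial |

**Main Results.** • For every $p\ge2$, we construct unweighted samples on which every mean shift fixed point encodes a solution of a CLS-complete problem, and samples on which every local mode encodes a locally maximal cut; see Section 3.

• For the Epanechnikov kernel, updating the window one observation at a time reaches an exact local mode within $n^2$ updates; see Section 4.1.

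• For Student and Gaussian kernels, a subspace constrained mean shift iteration eliminates all but a few coordinates. This yields global maximization algorithms with polylogarithmic dependence on $1/\varepsilon$; see Section 4.2.

**Related Work.** Huang et al. (2018) proved finite termination at a mode for a modified Epanechnikov mean shift. Yamasaki and Tanaka (2023) proved convergence for a class of kernels that includes the biweight, with asymptotic rates governed by a Łojasiewicz exponent. These results concern particular iterations and do not bound the cost of the problem.

For the highest mode, Lee et al. (2021) and Luo et al. (2023) gave quasi-polynomial approximation schemes, and Shenmaier (2019) constructed small candidate sets for center-based objectives. In high dimension, their running times are exponential in a power of $1/\varepsilon$. Luo et al. (2023) also proved NP-hardness for the box kernel and asked for hardness results for kernels used in practice. Theorem 1 gives such results at high precision, even for local modes.

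Stationary points of general smooth functions were studied by Fearnley et al. (2023), Hollender and Zampetakis (2023) and Kontogiannis et al. (2024). Manthey et al. (2024) proved PLS-completeness for single-point moves in $k$-means. Our reductions start from theorems of Fearnley et al. (2024) and Schäffer and Yannakakis (1991).

### 1.1 Setup and Notation

The input consists of observations $X_1,\dots,X_n\in\mathbb Q^d$, not necessarily distinct, and a rational $\varepsilon\in(0,1)$. All are written in binary, and $S$ denotes the input length. The profile $k$ is fixed, and the bandwidth is scaled to one. With $t_i(x)=\|x-X_i\|^2$ and $g=-k'$, we write

$$f(x)=\sum_{i=1}^n k(t_i(x)),\qquad W(x)=\sum_{i=1}^n g(t_i(x)),\qquad \Xi(x)=\frac{\sum_i g(t_i(x))X_i}{W(x)}-x=\frac{\nabla f(x)}{2W(x)}.$$

Thus $f$ is the unnormalized KDE, $\max f\ge1$, and $\Xi$ is the mean shift vector. Truncated profiles have $g(t)=0$ for $t\ge1$. Constants $c,C$ depend only on $k$.

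A point is *$\varepsilon$-stationary* for a function if the gradient there has norm at most $\varepsilon$. It is *second-order $\varepsilon$-stationary* if, in addition, the Hessian is $\preceq\varepsilon I$.

## 2 Background

### 2.1 Three Mode-Seeking Problems

Define

$$H_\varepsilon(x)=4\sum_i k''(t_i(x))(x-X_i)(x-X_i)^\top-2W(x)I.$$

For Student and Gaussian kernels, this is $\nabla^2f(x)$. For truncated kernels, $k''$ need not exist at $t=1$, so we restrict the displayed sum to observations with $t_i(x)<1-\varepsilon$. We consider the following problems.

• **Fix.** Find $x$ with $W(x)>0$ and $\|\Xi(x)\|\le\varepsilon$. This is the usual stopping rule of mean shift.

• **Mode.** Find a solution of Fix that also satisfies $H_\varepsilon(x)\preceq\varepsilon W(x)I$. Every local maximizer with positive density qualifies.

• **Max.** Find $x$ with $f(x)\ge\max f-\varepsilon$.

### 2.2 Local Search Classes

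The class PLS contains the search problems that can be solved by discrete local improvement (Johnson et al., 1988). Its continuous counterpart CLS (Daskalakis and Papadimitriou, 2011) equals $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2023). Neither class is believed to be solvable in polynomial time.

Let $q(z)=z^\top Qz+b^\top z$, with $Q$ symmetric. A point $z\in[-1,1]^D$ is an *$\alpha$-KKT point* if $\partial_iq(z)\le\alpha$ whenever $z_i<1$, and $\partial_iq(z)\ge-\alpha$ whenever $z_i>-1$. We use three published results.

• **(F1)** Finding an $\alpha$-KKT point, with $q$ and $\alpha$ given in binary, is CLS-complete (Fearnley et al., 2024).

• **(F2)** In a graph with integer weights, finding a cut that no single vertex move improves is PLS-complete (Schäffer and Yannakakis, 1991).

• **(F3)** Finding an approximate KKT point on a bounded polytope is in CLS when the objective and its gradient are Lipschitz and are given by circuits over $\{+,-,\times,\max\}$ of bounded multiplicative depth (Fearnley et al., 2023).

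## 3 Hardness for Truncated-Power Kernels

**Theorem 1.** *Fix an integer $p\ge2$ and let $k(t)=(1-t)_+^p$. Then:*

*(a) Fix is CLS-hard and belongs to PLS. It is CLS-complete on samples with $\max_i\|X_i-X_1\|<1$.*

*(b) Mode is PLS-complete.*

*(c) Max is NP-hard.*

The proof is given in Appendices A–C. Here we describe the main difficulty.

• **Pitfall.** One may try to place observations so that $f$ imitates a hard objective near the origin. This does not suffice, because an algorithm may return any fixed point. Making $f$ nearly flat in many directions requires many observations near the boundary of the window, and these tend to create easy modes of their own.

• **Solution.** We work in a product of a main space and many auxiliary spaces. Each group of four outer observations receives its own auxiliary factor, on which the mean shift update is a contraction. All fixed points are thereby confined to the main space.

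For $p=2$, the window boundaries then act as the walls of a box. For $p\ge3$, we give the outer observations Gaussian moments. Stein's identity singles out a variance at which the KDE decreases along every ray from the origin but has zero Hessian there in the main directions. A small displacement of the observations then inserts an arbitrary cubic polynomial near the origin, without creating fixed points elsewhere.

*Remark 1.* The reductions use an exponentially small $\varepsilon$. For Fix this is unavoidable unless CLS is solvable in polynomial time, since mean shift needs only $\mathrm{poly}(n)/\varepsilon^2$ iterations.

## 4 Algorithms for Epanechnikov, Student and Gaussian Kernels

### 4.1 Mode Seeking with the Epanechnikov Kernel

Start from $I=\{1\}$, and let $m_I$ be the mean of the observations indexed by $I$. Apply either of the following updates until neither is possible.

• **Insertion.** Add one index $i\notin I$ with $\|X_i-m_I\|\le1$.

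• **Deletion.** Remove one index $i\in I$ with $\|X_i-m_I\|\ge1$.

These updates are modeled on the single-point moves of Hartigan (1975) for $k$-means.

**Proposition 2.** *For $k(t)=(1-t)_+$, this procedure stops within $n^2$ updates at a strict local maximizer of $f$. In contrast, Max is NP-hard.*

### 4.2 Global Mode Seeking with Student and Gaussian Kernels

The Hessian of $f$ is a negative multiple of the identity plus a positive semidefinite matrix. Near the highest mode, the trace of that matrix is $O(W)$ for Student kernels and $O(W\log n)$ for the Gaussian kernel. Hence only a few directions can fail to be strongly concave. Our algorithm has three steps.

• **Step 1: Enumeration.** List candidate centers, and candidate subspaces for these few directions.

• **Step 2: Elimination.** Solve for the other coordinates by mean shift steps projected onto the orthogonal complement. This is the subspace constrained step of Ozertem and Erdogmus (2011), with the subspace and the normalization held fixed.

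• **Step 3: Maximization.** Interpolate the resulting low-dimensional function by a polynomial, and maximize it.

**Theorem 3.** *Max, Mode and Fix can be solved deterministically in time*

*(a) $S^{O(1)}$ for $k(t)=(1+t)^{-\nu}$, for each fixed rational $\nu>0$;*

*(b) $S^{O(\log^4(3n))}$ for $k(t)=e^{-t}$.*

Proposition 2 and Theorem 3 are proved in Appendix D.

*Remark 2.* The Gaussian profile is the limit of $(1-t/p)_+^p$, and each of these profiles with $p\ge2$ is hard. Nevertheless, Theorem 1(a) cannot extend to the Gaussian kernel unless all of CLS is solvable in quasi-polynomial time.

## 5 Conclusion and Future Work

We showed that the kernel determines whether a mode of a KDE can be computed efficiently to high precision. Three questions remain open. The first is whether the Gaussian local mode problem has a polynomial-time algorithm. The second is whether Fix belongs to CLS without the restriction in Theorem 1(a). The third is whether it is hard to get within a constant distance of a true mode, since the modes in our constructions lie very close together.

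---

# Supplement

The proofs are arranged as follows.

- **Appendix A** realizes a family of model functions as KDEs on a product space.
- **Appendix B** constructs hard polynomials of the form "cubic minus $\|u\|^4$".
- **Appendix C** proves Theorem 1.
- **Appendix D** proves Proposition 2 and Theorem 3.

In Appendices A–C, we choose a bounded number of small parameters in succession. Each is a power of $1/2$ whose exponent is a sufficiently large polynomial in the bit length of everything fixed earlier. While a parameter $\alpha$ is being chosen, $O(\alpha^j)$ denotes a quantity bounded by $2^{\mathrm{poly}}\alpha^j$, where the polynomial involves only the earlier choices. All numbers therefore have polynomial length.

We also use the fact that a positive rational $a/b=ab/b^2$ can be written as a sum of rational squares in polynomial time. Indeed, expand $ab$ in binary and write each odd power of two as a sum of two equal squares.

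## A Realizing Model Functions on a Product Space

Let $A\ge2$ be an integer. Take *sites* $(a_l,\gamma_l)\in\mathbb Q^D\times\mathbb Q$, $l=1,\dots,m$, with $\|a_l\|\le A$ and $0<\gamma_l\le1$. Let $1/\lambda\ge4A$ be an integer, and let $\mu=\mu_1/\mu_2$ with positive integers $\mu_1,\mu_2$. For $\|u\|\le A$, define

$$G(u)=\sum_{l=1}^m\beta_l(u)_+^p+\frac{\mu}{\lambda^2}\left(1-\lambda^2\|u\|^2\right)^p,\qquad \beta_l(u)=\gamma_l+\langle a_l,u\rangle-\|u\|^2.\tag{1}$$

**Lemma A.1.** *In time polynomial in $1/\lambda$, $\mu_1$, $\mu_2$ and the length of the sites, one can construct a sample in the open unit ball of $\mathbb R^D\times\mathbb R^{D'}$, with $X_1=0$, such that $f(\lambda u,0)$ is a positive multiple of $G(u)$. For small $\varepsilon$, it has the following properties.*

*(a) Every solution $x=(\lambda u,x')$ of Fix satisfies $\|u\|\le A$, $\|x'\|\le2\varepsilon$ and $\nabla G(u)=O(\varepsilon)$.*

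*(b) If $x$ solves Mode, delete from $G$ the sites with $\beta_l(u)\le6\varepsilon/\lambda^2$. The Hessian of the remaining function at $u$ is $\preceq O(\varepsilon)I$.*

*Proof.* Let $M_0$ be a large integer depending only on $p$. Put $N=M_0\mu_2\lambda^{2-2p}$ and $M=4M_0\mu_1$. Choose rational vectors $c_l$ with

$$\|c_l\|^2=\tfrac{15}{16}-\lambda^2\left(\|a_l\|^2/4+\gamma_l\right).$$

The sample consists of $M$ copies of the origin and, for each $l\le m$ and $j\le N$, the four points

$$\left(\lambda a_l/2,\ \pm c_l,\ \pm\tfrac14\right).$$

The last two components occupy two blocks of coordinates reserved for $(l,j)$. All other auxiliary coordinates of these points are zero. Their squared norm is $1-\lambda^2\gamma_l<1$, and their squared distance to $(\lambda u,0)$ is $1-\lambda^2\beta_l(u)$. Hence $f(\lambda u,0)=4N\lambda^{2p}G(u)$.

Let $x$ solve Fix, and let $T=x+\Xi(x)$. Then $T$ is the mean of the observations under the weights $w_i=g(t_i(x))/W(x)$. Its main component has norm at most $\lambda A/2$, so $\|u\|\le A$.

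• **Lower bound on $W(x)$.** Suppose that $W(x)<16p^2$. The copies of the origin give $1-\|x\|^2\le\theta:=(16p/M)^{1/(p-1)}$. Therefore

$$\sum_iw_i\|X_i-T\|^2\le1-\|T\|^2\le\theta+3\varepsilon.$$

Some observation lies within $\sqrt{\theta+3\varepsilon}$ of $T$. It is not the origin, because $\|T\|$ is close to one. Flipping its coordinate $\pm\frac14$ gives an observation $X'$ with $\|X'-x\|\le0.6$ and $\|X'-T\|\ge0.4$. This observation alone contributes at least $0.16\,g(0.36)/(16p^2)$ to the sum above. For large $M_0$ and small $\varepsilon$, this is a contradiction. Thus $W(x)\ge16p^2$.

• **Contraction on the auxiliary factors.** Fix an auxiliary block $B$. Only four observations are nonzero on $B$, and they form two pairs related by a sign flip on $B$. Within a pair, the squared distances to $x$ differ by at most $4\|x_B\|$. Since $g$ is $p^2$-Lipschitz,

$$\|T_B\|\le\frac{8p^2\|x_B\|}{W(x)}\le\frac{\|x_B\|}{2}.$$

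Hence $\|\Xi(x)_B\|\ge\|x_B\|/2$ for every block, and $\|x'\|\le2\varepsilon$.

• **Transfer to $G$.** We have $\|\nabla f(x)\|\le2pn\varepsilon$, and $\nabla f$ is $Cn$-Lipschitz. This proves (a).

Each $t_i$ changes by at most $5\varepsilon$ between $x$ and $(\lambda u,0)$. So the origin and the observations of all undeleted sites appear in the sum defining $H_\varepsilon(x)$. Their Hessians change by $O(\varepsilon)$ between these two points. Every other observation contributes a positive semidefinite matrix to that sum and $O(\varepsilon)$ to $W(x)$. Restricting $H_\varepsilon(x)\preceq\varepsilon W(x)I$ to the main coordinates gives (b). ∎

## B Hard Polynomial Objectives

Fix a quadratic $q$ on $\mathbb R^D$ and a small $\tau$. Call $z\in\mathbb R^D$ *admissible* if, for all $i$,

$$|z_i|\le1+\tau,\qquad z_i\,\partial_iq(z)\ge-\tau,\qquad |\partial_iq(z)|\le\tau\ \text{ whenever }|z_i|\le1-\tau.$$

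Call $z$ *saturated* if $|z_i|>1-\tau$ for all $i$. Given an admissible point, replace each coordinate with $|z_i|>1-\tau$ by its sign. The result is an $O(\tau)$-KKT point. By (F1), finding an admissible point is CLS-hard.

For a graph with integer weights $\omega_{ij}$, define the *cut objective*

$$q(z)=-\sum_{i<j}\omega_{ij}z_iz_j+\tfrac14\|z\|^2.$$

It satisfies $\partial_i^2q=1/2$. An admissible saturated point rounds to a sign vector $s$ with

$$-s_i\sum_j\omega_{ij}s_j+\tfrac12\ge-\tfrac14\quad\text{for all }i.$$

By integrality, $-s_i\sum_j\omega_{ij}s_j\ge0$, so $s$ is a locally maximal cut. By (F2), finding an admissible saturated point of a cut objective is PLS-hard.

We first replace the box by chains of repeated squaring.

**Lemma B.1.** *One can compute a cubic polynomial $R_3$ and a tolerance $\varepsilon_1$ such that every $\varepsilon_1$-stationary point of*

$$R(v)=R_3(v)-\sum_jv_j^4$$

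*has an admissible $z$ as its first $D$ coordinates. For a cut objective, second-order $\varepsilon_1$-stationarity also implies that $z$ is saturated.*

*Proof.* Choose a small $\eta$, then a polynomially bounded integer $K$ with $16^Ke^{-\tau2^K}\le\eta^2$, and then $\varepsilon=\varepsilon_1$. With variables $y_{i,0}=z_i,y_{i,1},\dots,y_{i,K}$, put

$$R=\eta q(z)-\sum_{i=1}^D\left[\sum_{j=1}^K\left(y_{i,j}-y_{i,j-1}^2\right)^2+y_{i,K}^4\right].\tag{2}$$

This has the required form. The radial derivative shows that every $\varepsilon$-stationary point has norm $O(1)$.

Fix $i$, drop it from the notation, and let $r_j=y_j-y_{j-1}^2$. Stationarity gives, for $1\le j<K$,

$$|r_K+2y_K^3|\le\varepsilon,\qquad |r_j-2y_jr_{j+1}|\le\varepsilon,\qquad |\eta\,\partial_iq+4z_ir_1|\le\varepsilon.\tag{3}$$

The first two relations can be written as

$$y_K(1+2y_K^2)=y_{K-1}^2+O(\varepsilon),\qquad y_j(1-2r_{j+1})=y_{j-1}^2+O(\varepsilon).$$

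Backward induction on $j$ yields

$$-O(\varepsilon)\le y_j\le y_{j-1}^2+O(\varepsilon),\qquad r_j\le O(\varepsilon)\qquad(1\le j\le K).$$

Each stage multiplies the constants by $2^{\mathrm{poly}}$, so they remain $2^{\mathrm{poly}}$. The last relation in (3) now gives $z_i\partial_iq\ge-O(\varepsilon)\ge-\tau$.

• **No coordinate exceeds $1+\tau$.** Otherwise, take $i$ with $|z_i|$ largest. Then $|\partial_iq|/|z_i|$ is bounded in terms of $q$ alone, so (3) gives $|r_1|\le\tau$. If $|y_{j-1}|\ge1+\tau$ and $|r_j|\le\tau$, then $y_j\ge1+\tau$. For $j<K$ it follows that $|r_{j+1}|\le(\tau+\varepsilon)/2\le\tau$. By induction, $y_K\ge1$ and $|r_K|\le\tau$, which contradicts (3).

• **Interior coordinates.** Suppose that $|z_i|\le1-\tau$. Then $|y_j|\le1$ for all $j$, and $|y_K|\le e^{-\tau2^K}+O(\varepsilon)$. By (3),

$$|r_j|\le8^{-K}\eta^2+O(\varepsilon),\qquad |\partial_iq|\le4\eta+O(\varepsilon)\le\tau.$$

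Hence $z$ is admissible.

• **Saturation.** Let $q$ be a cut objective, and suppose again that $|z_i|\le1-\tau$. In the $i$th chain, take the direction $h_0=1$, $h_j=2y_{j-1}h_{j-1}$. It satisfies $|h_j|\le2^j$. The second derivative of $R$ in this direction is

$$\frac\eta2+4\sum_{j=1}^Kr_jh_{j-1}^2-12y_K^2h_K^2\ \ge\ \frac\eta2-2\eta^2-O(\varepsilon)\ >\ \varepsilon\|h\|^2.$$

So the point is not second-order $\varepsilon$-stationary. ∎

Next we make the quartic part isotropic. The use of auxiliary variables for the products $v_iv_j$ follows Nesterov (2003).

**Lemma B.2.** *One can compute a cubic polynomial $P$ and a tolerance $\varepsilon_2$ such that every $\varepsilon_2$-stationary point of $U(u)=P(u)-\|u\|^4$ yields an $\varepsilon_1$-stationary point of $R$. The same holds for second-order stationarity.*

*Proof.* Choose a small $\zeta$, and put $\varepsilon_2=\zeta^5$. Let $u=(v,w)$ with $w=(w_{ij})_{i\ne j}$, and define

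$$P(v,w)=\zeta^4R_3(v/\zeta)+\sum_{i\ne j}\left(2w_{ij}v_iv_j-w_{ij}^2\right).$$

In the variables $\bar v=v/\zeta$ and $\bar w=w/\zeta^2$,

$$\zeta^{-4}U=R(\bar v)-\sum_{i\ne j}(\bar w_{ij}-\bar v_i\bar v_j)^2-2\zeta^2\|\bar v\|^2\|\bar w\|^2-\zeta^4\|\bar w\|^4.\tag{4}$$

At an $\varepsilon_2$-stationary point, the $w$-equations read $(1+2\|u\|^2)w_{ij}=v_iv_j+e_{ij}$, with $\|e\|\le\varepsilon_2/2$. Substituting into the $v$-equations gives

$$-\varepsilon_2\|v\|\le\langle v,\nabla_vU\rangle\le\zeta^4\langle\bar v,\nabla R_3(\bar v)\rangle-4\sum_jv_j^4+2\varepsilon_2\|v\|^2.$$

Dividing by $\zeta^4$ shows that $\bar v=O(1)$, and then $\bar w=O(1)$.

The last two terms of (4) are therefore $O(\zeta^2)$, together with their derivatives. It follows that $\bar w_{ij}-\bar v_i\bar v_j=O(\zeta^2)$ and $\nabla R(\bar v)=O(\zeta^2)$.

For second-order stationarity, test (4) in the direction $\big(h,(h_i\bar v_j+\bar v_ih_j)_{i\ne j}\big)$ with $\|h\|=1$. The squared residuals contribute $O(\zeta^2)$, so $h^\top\nabla^2R(\bar v)h\le O(\zeta^2)$. ∎

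## C Proof of Theorem 1

By Appendix B, the hardness claims in (a) and (b) follow from two properties. Solutions of Fix must yield admissible points. For cut objectives, solutions of Mode must yield admissible saturated points.

### C.1 The Case $p=2$

Choose $\eta$, $\delta$ and $\varepsilon$ in this order. In (1), take $A=2$, $\lambda=1/8$, $\mu=1$ and the $2D$ sites

$$a_{i,\pm}=\pm(I+\eta Q)e_i,\qquad\gamma_{i,\pm}=\delta(1\pm\eta b_i).$$

Let $u$ come from a solution of Fix by Lemma A.1. With $s=\langle a_l,u\rangle$, site $l$ contributes

$$2\beta_l(u)_+\left(s-2\|u\|^2\right)\le2(\gamma_l+s_+)s_+$$

to $\langle u,\nabla G\rangle$. Therefore

$$\langle u,\nabla G(u)\rangle\le2\|(I+\eta Q)u\|^2+4\delta\sqrt D\,\|(I+\eta Q)u\|-\tfrac{15}4\|u\|^2\le-\|u\|^2+5\delta\sqrt D\,\|u\|.$$

Hence $v=u/\delta$ satisfies $\|v\|\le6\sqrt D$.

Put $z=(I+\eta Q)v+\eta b$. Up to an additive constant,

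$$\delta^{-2}G=\sum_{i,\pm}\left(1\pm z_i-\delta\|v\|^2\right)_+^2-2\|v\|^2+\lambda^2\delta^2\|v\|^4.\tag{5}$$

We have $(1+z_i)_+^2+(1-z_i)_+^2=2+2z_i^2-(|z_i|-1)_+^2$. We also have $\|v\|^2=\|z\|^2-2\eta q(z)+O(\eta^2)$, as quadratic polynomials in $z$. So, apart from a constant, the function (5) and its gradient are within $O(\eta^2)$ of those of

$$4\eta q(z)-\sum_i(|z_i|-1)_+^2.\tag{6}$$

Thus $4\eta\,\partial_iq(z)=2\operatorname{sgn}(z_i)(|z_i|-1)_++O(\eta^2)$, and $z$ is admissible.

Now let $q$ be a cut objective, and suppose that $|z_i|\le1-\tau$. Both sites $(i,\pm)$ have $\beta_l(u)\ge\delta\tau/2$, so Lemma A.1(b) does not delete them. The other sites depend on $z_i$ only through $\delta\|v\|^2$. After the deletions, the second derivative of (5) in $z_i$ is

$$4\eta\,\partial_i^2q+O(\eta^2)=2\eta+O(\eta^2).$$

This is impossible at a solution of Mode. Hence such a solution gives a saturated $z$.

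### C.2 The Case $p\ge3$

Put $\phi(y)=y_+^p$, $\sigma^2=2/(p-2)$ and $\psi_*=p/(p-2)$.

**Lemma C.1.** *There are an integer $J\ge2p$ and a constant $c>0$, depending only on $p$, with the following property. If the first $J$ moments of $\xi$ are those of $\mathcal N(0,\sigma^2)$, then for all $r>0$,*

$$\Psi_\xi(r):=\mathbb E\left[\phi'(1+r\xi-r^2)(r\xi-2r^2)\right]\le2\psi_*r^2-c\min(r^4,r^2).$$

*Proof.* For $\xi_0\sim\mathcal N(0,\sigma^2)$, Stein's identity gives

$$\Psi_{\xi_0}(r)=2r^2\,\mathbb E\,\psi(1+r\xi_0-r^2),\qquad\psi=\tfrac{\sigma^2}2\phi''-\phi'.$$

The function $\psi$ vanishes on $y\le0$, and $\psi'(y)=p(p-1)y^{p-3}(1-y)$ for $y>0$. So its unique maximum is $\psi(1)=\psi_*$. Hence $\Psi_{\xi_0}(r)<2\psi_*r^2$ for every $r>0$, and

$$\Psi_{\xi_0}(r)=2\psi_*r^2-p(p-1)\sigma^2r^4+o(r^4)\quad\text{as }r\to0.\tag{7}$$

Now let $\xi$ match at least $2p$ moments of $\xi_0$.

• **Small $r$.** For $r\le1/2$, replace $\phi'(y)$ by $py^{p-1}$. This changes the integrand only when $r\xi<-3/4$, and there by at most $C|r\xi|^{2p}$. The new integrand is a polynomial of degree $p$ in $\xi$. Thus $|\Psi_\xi-\Psi_{\xi_0}|\le Cr^6$, and (7) gives the claim on an interval $(0,r_0]$.

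• **Large $r$.** For $r\ge1$, the integrand is positive only when $\xi>2r$. There it is at most $p(r\xi)^p\le p\xi^{2p}$. Thus $\Psi_\xi\le C$, which gives the claim on an interval $[r_1,\infty)$.

• **Intermediate $r$.** The numbers $r_0,r_1$ do not depend on $J$. If $\xi_J$ matches $J$ moments and $J\to\infty$, then $\xi_J\to\xi_0$ in distribution, and each moment is eventually constant. Hence $\Psi_{\xi_J}(r_J)\to\Psi_{\xi_0}(r)$ whenever $r_J\to r$. By compactness, half of the Gaussian gap on $[r_0,r_1]$ persists for all large $J$. ∎

• **A finite set with Gaussian moments.** The first $J$ moments of $\xi_0$ form a rational vector. It lies in the interior of the convex hull of the moment curve, because no nonzero nonnegative polynomial has Gaussian mean zero. It is therefore a rational convex combination of finitely many rational points of that curve. This gives a fixed law with rational atoms and probabilities.

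Let $D_2$ be the number of variables of $P$ in Lemma B.2. Take a random vector $Z\in\mathbb Q^{D_2}$ whose coordinates have this law and are $J$-wise independent. The standard finite-field construction (see Alon et al., 1986), applied to each prime factor of the common denominator of the probabilities, realizes $Z$ on $m=\mathrm{poly}(D_2)$ equally likely outcomes. All mixed moments of $Z$ up to order $J$ are those of $\mathcal N(0,\sigma^2I)$.

• **The unperturbed function.** Let $G_0$ be the function (1) with these $m$ outcomes as the vectors $a_l$, with $\gamma_l=1$, and with $\mu=m/(p-2)$. Take $A=\lceil\max\|Z\|\rceil+1$. Let $1/\lambda\ge4A$ be a sufficiently large constant multiple of $A$. For $r=\|u\|\le A$, Lemma C.1 gives

$$\frac{\langle u,\nabla G_0(u)\rangle}{m}\le2\psi_*r^2\left[1-(1-\lambda^2r^2)^{p-1}\right]-c\min(r^4,r^2)\le-\frac c2\min(r^4,r^2).\tag{8}$$

Near the origin, $G_0$ is a polynomial. By (7), its nonconstant terms of degree at most four add up to $-m\kappa\|u\|^4$, where

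$$\kappa=\frac{p(p-1)(1-\lambda^2)}{2(p-2)}.$$

• **The perturbation.** Choose $\delta$ and then $\varepsilon$. Define $G$ by replacing each outcome $Z$ with

$$a=Z+\delta B(Z)+\delta^2LZ+\delta^3h,\qquad B_i(Z)=\sum_{j,l}T_{ijl}\left(Z_jZ_l-\sigma^2\mathbb 1_{\{j=l\}}\right).$$

Here $T$ is a symmetric tensor, $L$ is a symmetric matrix and $h$ is a vector, all independent of $\delta$. The Gaussian moments give, coefficient by coefficient in $u$,

$$\begin{aligned}
\mathbb E\langle a,u\rangle&=\delta^3\langle h,u\rangle,\\
\mathbb E\langle a,u\rangle^2&=\sigma^2\|u\|^2+\delta^2\left(\mathbb E\langle B,u\rangle^2+2\sigma^2u^\top Lu\right)+O(\delta^3),\\
\mathbb E\langle a,u\rangle^3&=6\sigma^4\delta\,T[u,u,u]+O(\delta^2).
\end{aligned}$$

Let $P_j$ be the homogeneous part of $P$ of degree $j$. Choose the rational coefficients $T,L,h$, in this order, so that

$$6\sigma^4\tbinom p3T[u,u,u]=\kappa P_3,\qquad\tbinom p2\left(\mathbb E\langle B,u\rangle^2+2\sigma^2u^\top Lu\right)=\kappa P_2,\qquad p\langle h,u\rangle=\kappa P_1.$$

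Where all $\beta_l$ are positive, we expand their $p$th powers and put $u=\delta v$. This gives

$$\frac{G(\delta v)}{m\kappa\delta^4}=\text{const}+P(v)-\|v\|^4+E(v).\tag{9}$$

The polynomial $E$ has coefficients $O(\delta)$ in degrees at most four, and $O(\delta^{j-4})$ in each degree $j\ge5$.

• **Locating all solutions.** Let $u$ come from a solution of Fix by Lemma A.1. On $\|u\|\le A$, we have $\nabla G-\nabla G_0=O(\delta)$. So (8) forces $u=O(\delta^{1/3})$. In particular, all $\beta_l(u)\ge1/2$, no site is deleted, and (9) applies.

At this point, $\|\nabla E(v)\|\le O(\delta^{1/3})(1+\|v\|^3)$. The radial derivative of (9) then forces $v=O(1)$. Hence $E$, $\nabla E$ and $\nabla^2E$ are all $O(\delta)$ at $v$.

It follows that $v$ is $\varepsilon_2$-stationary for $U$. If we started from a solution of Mode, it is second-order $\varepsilon_2$-stationary. Lemmas B.2 and B.1 complete both reductions.

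### C.3 The Highest Mode

On $\{f\ge1/2\}$, we have $W\ge pf\ge1$. Since $\nabla f$ is $Cn$-Lipschitz, a solution of Max with tolerance $c\varepsilon^2/n$ solves Fix with tolerance $\varepsilon$. So all the bounds above apply to it.

Take a cut objective $q$, and let $z^\circ$ maximize it on the box. In the bounded rescaled coordinates, an increasing affine function of $f$ agrees, to within $O(\eta^2)$, with (6) when $p=2$ and with the first two terms of (4) when $p\ge3$.

These expressions are at most $4\eta q(z)$ and $\eta q(z)$, respectively. At $z=(1-\tau)z^\circ$, the bounds are attained to within $D\eta^2$ by setting all residuals in (2) and (4) to zero. Hence the decoded admissible point satisfies $|q(z)-q(z^\circ)|=O(\tau)$.

Since $q$ is convex in each coordinate, its maximum is attained at a vertex. So $q(z)$ determines the weight of a maximum cut, which proves (c).

### C.4 Membership

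• **Mode and Fix are in PLS.** Let $\|v\|\le\varepsilon/4$. Apply Taylor's theorem to the observations with $t_i(x)<1-\varepsilon$, and apply $k(t')\ge k(t)+k'(t)(t'-t)$ to the others. This gives

$$f(x+v)\ge f(x)+\langle\nabla f(x),v\rangle+\tfrac12v^\top H_\varepsilon(x)v-Cn\|v\|^3.$$

Suppose that $f(x)\ge1/2$ and $x$ does not solve Mode. Then either $\|\nabla f(x)\|>2\varepsilon$, or $H_\varepsilon(x)$ has an eigenvalue above $\varepsilon$. Take a step of length $c\varepsilon/n$ along the gradient, or along an approximate top eigenvector with the appropriate sign. It increases $f$ by at least $c'\varepsilon^3/n^2$.

This gain survives rounding to a grid of polynomial bit length that covers the support of $f$. From a grid point with $f<1/2$, move to the grid point nearest $X_1$. This defines a PLS problem whose local optima solve Mode, and hence Fix.

• **Restricted Fix is in CLS.** Suppose that $\max_i\|X_i-X_1\|<1$. On the convex hull of the sample,

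$$W\ge W_0:=g\left(\max_i\|X_i-X_1\|^2\right)\ge2^{-\mathrm{poly}(S)}.$$

Apply (F3) to $\theta\mapsto f(\sum_i\theta_iX_i)$ on the simplex. It gives a point $x$ of the hull such that $\langle\nabla f(x),y-x\rangle\le2W_0\varepsilon^2$ for all $y$ in the hull. Taking $y=x+\Xi(x)$ gives $\|\Xi(x)\|\le\varepsilon$. The samples of Lemma A.1 satisfy the restriction, so the restricted problem is CLS-complete. ∎

## D Proofs of Proposition 2 and Theorem 3

### D.1 Proof of Proposition 2

Let $F(I)=|I|-\sum_{i\in I}\|X_i-m_I\|^2$ and $s=|I|$. An insertion changes $F$ by $1-\frac{s}{s+1}\|X_i-m_I\|^2$. A deletion requires $s\ge2$ and changes $F$ by $\frac{s}{s-1}\|X_i-m_I\|^2-1$. Both changes are at least $1/n$. Since $F$ starts at $1$ and never exceeds $n$, there are at most $n^2$ updates.

At termination, $I=\{i:t_i(m_I)<1\}$ and no $t_i(m_I)$ equals one. Hence $f(x)=F(I)-|I|\,\|x-m_I\|^2$ near $m_I$, and $m_I$ is a strict local maximizer.

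For NP-hardness, take a graph on $n\ge2$ vertices. Put $\omega_{ij}=1$ on edges, $\omega_{ij}=-n^2$ on non-edges and $\omega_{ii}=0$. The matrix $I+\omega/(2n^4)$ is diagonally dominant. It is thus a nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Writing the coefficients as sums of squares, we obtain rational vectors $X_i$ with this Gram matrix. Then

$$\max f=\max_IF(I)=1+n^{-4}\max_I\frac1{|I|}\sum_{i<j,\ i,j\in I}\omega_{ij}=1+\frac{\chi-1}{2n^4},$$

where $\chi$ is the size of a largest clique. ∎

### D.2 Local Structure at the Highest Mode

Let $x^*$ maximize $f$, and put $W^*=W(x^*)$ and $t_i^*=t_i(x^*)$. We extend each $t_i$ to $\mathbb C^d$ as a polynomial. Let $\Lambda$ be a large integer constant for a Student kernel, and let $\Lambda=\lceil C\log(3n)\rceil$ for the Gaussian kernel.

**Lemma D.1.** *One can list in polynomial time rational triples $(y,b,\rho)$, one of which has the following properties.*

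*(a) On the complex ball $\|z-x^*\|\le\rho$, the functions $k(t_i(z))$ and $g(t_i(z))$ are holomorphic, $|f(z)|\le Cn$, and*

$$\sum_i\left(|g(t_i(z))|+2|k''(t_i(z))|\,\|z-X_i\|^2\right)\le\Lambda W^*.$$

*(b) We have $\|x^*-y\|\le\Lambda\rho$, and there are real numbers $c_i$ with*

$$x^*-y=\frac b{W^*}+\sum_ic_i(X_i-y),\qquad\sum_i|c_i|\,\|X_i-y\|\le\Lambda\rho.$$

*Proof.* Let $y$ be the observation nearest to $x^*$. Stationarity gives

$$W^*(x^*-y)=\sum_ig(t_i^*)(X_i-y).$$

• **Case 1: Student kernel.** Let $\ell$ be the power of two with $\ell^2/4<1+\min_it_i^*\le\ell^2$. Since $f(x^*)\ge1$, we have $1\le\ell\le2n^{1/(2\nu)}$. Put $\rho=\ell/10$. On the complex ball,

$$|t_i(z)-t_i^*|\le2\rho\sqrt{t_i^*}+\rho^2\le(1+t_i^*)/2.$$

So the $i$th summand in (a) is at most $Cg(t_i^*)$, and (a) follows.

If $\|X_i-y\|<2\ell$, put $\tilde g_i=0$. Otherwise, let $\tilde g_i$ be a rational approximation of $g(t_i(y))$ with relative error at most $\ell/\|X_i-y\|$. The derivative of $s\mapsto\log g(s^2)$ is at most $2(\nu+1)/s$ in absolute value, and $\|x^*-y\|\le\ell$. In both cases, therefore,

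$$|g(t_i^*)-\tilde g_i|\,\|X_i-y\|\le C\ell\,g(t_i^*).$$

Take $b=\sum_i\tilde g_i(X_i-y)$ and $c_i=(g(t_i^*)-\tilde g_i)/W^*$. This gives (b). The triple depends only on $y$ and $\ell$, which can be enumerated.

• **Case 2: Gaussian kernel.** Put $L=\log(3n)$ and $b=0$, and take a rational $\rho\in[L^{-1/2}/2,L^{-1/2}]$. Here $W^*=f(x^*)\ge1$, and

$$|e^{-t_i(z)}|\le\exp\left(-t_i^*+2\rho\sqrt{t_i^*}+\rho^2\right).$$

If $t_i^*\le16L$, the $i$th summand in (a) is at most $CLe^{-t_i^*}$. Otherwise it is at most $C(1+t_i^*)e^{-t_i^*/2}\le C/n$. This proves (a).

Take $c_i=e^{-t_i^*}/W^*$. The same estimate gives $\sum_ic_it_i^*\le CL$, and $f(x^*)\ge1$ gives $\|x^*-y\|^2\le L$. Property (b) follows from the Cauchy–Schwarz inequality. ∎

### D.3 Proof of Theorem 3

We use two published facts.

• **(F4)** In a Hilbert space, if $\sum_i\|v_i\|\le R$, then $\sum_iv_i$ lies within $R/\sqrt m$ of the span of at most $m$ of the vectors $v_i$ (Maurey's lemma; Pisier, 1981).

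• **(F5)** Feasibility of $s$ polynomial inequalities of degree $\Delta\ge2$ in $K$ real variables, with $B$-bit integer coefficients, is decidable in time $(s\Delta)^{O(K)}\mathrm{poly}(B)$ (Renegar, 1992).

The algorithm tries every candidate choice below under a common time limit. It returns the output with the largest value of $f$, evaluated to within $\varepsilon/8$. It thus suffices to analyze one good choice, beginning with the triple of Lemma D.1.

Put $V=\nabla f/2$. Its derivative is

$$DV(z)=\Gamma(z)-W(z)I,\qquad\Gamma(z)=2\sum_ik''(t_i(z))(z-X_i)(z-X_i)^\top.$$

Let $r=\rho/(100\Lambda)$. By Lemma D.1(a) and the Schwarz lemma, on the complex ball $\|z-x^*\|\le r$,

$$\|DV(z)-DV(x^*)\|\le W^*/50,\qquad|W(z)-W^*|\le W^*/50.\tag{10}$$

• **Step 1: Enumeration.** By Lemma D.1(b) and (F4), the vector $x^*-y$ is within $r/40$ of the span of $b$ and $O(\Lambda^4)$ of the vectors $X_i-y$. Enumerate these spans. In each, enumerate a rational grid that is an $r/40$-net of the ball of radius $\Lambda\rho$. Among the resulting $(n\Lambda)^{O(\Lambda^4)}$ candidates, there is a center $x_0$ with $\|x_0-x^*\|\le r/20$.

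Next apply (F4) to the rank-one summands of $\Gamma(x_0)$ in the Frobenius norm. It gives a subspace $E$, spanned by at most $100\Lambda^2$ of the vectors $X_i-x_0$, such that

$$\|\Pi\,\Gamma(x_0)\|\le W^*/10.$$

Here $\Pi$ is the orthogonal projection onto $E^\perp$. Enumerate these subspaces too, and let $K=\dim E$.

• **Step 2: Elimination.** Compute a rational $\omega$ that approximates $W(x_0)$ with relative error at most $1/100$. Define

$$\mathcal T(z)=\Pi(z-x_0)+\Pi V(z)/\omega.$$

Its derivative is

$$\omega^{-1}\Pi\left[(\omega-W(x_0))I+\Gamma(x_0)+DV(z)-DV(x_0)\right].$$

By (10), this has norm at most $(0.02+0.1+0.04)/0.96<1/4$ on the complex ball of radius $r$. Moreover, $\mathcal T(x^*)=\Pi(x^*-x_0)$ has norm at most $r/20$.

Let $s$ and $w$ lie in the complexifications of $E$ and $E^\perp$, with norms at most $r/4$. Then

$$\|\mathcal T(x_0+s+w)\|\le\frac r{20}+\frac14\left(\frac r2+\frac r{20}\right)<\frac r4.$$

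Hence the iteration $w\leftarrow\mathcal T(x_0+s+w)$ converges at rate $1/4$ to a unique fixed point $w(s)$. This point is holomorphic in $s$, as a uniform limit of holomorphic maps, and it is real for real $s$.

The function $F(s)=f(x_0+s+w(s))$ is therefore holomorphic and bounded by $Cn$ on $\|s\|<r/4$. For real $s$, the contraction evaluates it to $j$ bits in time $\mathrm{poly}(S,j)$. Let $s^*=(I-\Pi)(x^*-x_0)$. Uniqueness of the fixed point gives $x_0+s^*+w(s^*)=x^*$, so

$$\max_{s\in E,\ \|s\|\le r/20}F(s)=\max f.$$

• **Step 3: Maximization.** If $K=0$, we are done. Otherwise, choose a rational orthogonal basis $e_1,\dots,e_K$ of $E$ with norms in $[1/2,1]$. Cover the ball $\|s\|\le r/20$ by $(2K)^{O(K)}$ boxes

$$s=s_0+\frac r{40K}\sum_j\theta_je_j,\qquad\theta\in[-1,1]^K,\quad\|s_0\|\le r/10.$$

As a function of $\theta$, $F$ is holomorphic and bounded by $Cn$ on the polydisc of radius $4$. By Cauchy's estimates, its Taylor polynomial of degree $N$ has error at most $Cn2^{K-N}$ on $[-1,1]^K$.

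Tensor Chebyshev interpolation of degree $N$ in each variable increases this error by a factor of at most $1+(N+1)^K$. Take $N=O(K^2+\log(n/\varepsilon))$. From $(N+1)^K$ approximate evaluations of $F$, we obtain a rational polynomial within $\varepsilon/8$ of $F$ on the box.

By (F5) and bisection on the value and the coordinates, we maximize this polynomial to within $\varepsilon/8$ in time $S^{O(K)}$. For the box containing $s^*$, a sufficiently accurate rounding of $x_0+s+w(s)$ has value at least $\max f-\varepsilon/2$. The total time is $S^{O(\Lambda^4)}$, which proves both bounds for Max.

Finally, the second and third derivatives of $f$ are bounded by $Cn$ in operator norm. A solution of Max with tolerance $\varepsilon'\le1/2$ therefore satisfies

$$\|\nabla f\|\le C\sqrt{n\varepsilon'},\qquad\nabla^2f\preceq C(n^2\varepsilon')^{1/3}I.$$

It also satisfies $W\ge1/\mathrm{poly}(n)$, because some $k(t_i)\ge1/(2n)$. Taking $\varepsilon'=\varepsilon^3/\mathrm{poly}(n)$ solves Mode and Fix. ∎
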